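\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\dfa}{\mathcal{A}}
\newcommand{\sample}{\mathcal{S}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\QS}{\ensuremath{\mathsf{SIZE}(m^{O(\log m)})}}

\begin{document}
\title{Inapproximability of Unsupervised Automata Learning via Semigroup Identities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Inapproximability of Unsupervised Automata Learning}
\institute{}
\maketitle

\begin{abstract}
Unsupervised automata learning asks for a small deterministic finite automaton (DFA) that accepts between $\ell$ and $u$ words of an unlabeled sample.
Lutz et al.\ proved that this task is \NP-complete.
Their theorem leaves open whether it becomes tractable when the learner may use additional states and miss the bounds by some margin.
We show that it does not.
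For every constant $K\ge3$, it is \NP-hard to distinguish samples on which three states suffice for \emph{all} bounds from samples on which every DFA with $K$ states accepts either everything or nothing.
This holds even for samples of two words.
Unless \NP\ has quasi-polynomial circuits, the problem stays intractable for $K=\exp(\Omega(\sqrt{\log L}))$, where $L$ is the length of the input, and a ratio of the same form is out of reach over the binary alphabet.
Three is the exact threshold: if two states suffice, a polynomial-time algorithm meets the bounds up to any fixed fraction of the sample with a constant number of states.
\end{abstract}

\section{Introduction}

Finite automata are popular models of sequential data because they can be inspected by humans and analyzed by machines.
The classical methods for inferring them need labels, which come from a teacher~\cite{Angluin87} or from a classified sample~\cite{Gold78}.
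In applications such as anomaly detection, there are often no labels, and all that is known is a rough estimate of how frequent anomalies are.

For this situation, Lutz et al.~\cite{Lutz} proposed \emph{Two-Bound DFA Learning}: find a smallest DFA that accepts at least $\ell$ and at most $u$ words of a multi-set $\sample$.
Their main complexity theorem states that it is \NP-complete to decide whether $n$ states suffice, where $n$ is part of the input.
The proof hides labels in the multiplicities of the words and recovers them from an exact count $\ell=u$.

In practice, however, the bounds are estimates, and a few extra states do little harm.
One would therefore be content with a learner that, whenever a very small solution exists, returns a moderately small DFA that roughly meets the bounds.
This paper determines when such a learner can be efficient.
Our contributions are threefold.

First, we show that under the promise that three states suffice, it is \NP-hard to find a DFA of any constant size that splits the sample \emph{at all} (Theorem~\ref{thm:main}(a)).
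The sample needs no repeated words, and two words are enough.
Unless \NP\ has circuits of size $m^{O(\log m)}$, even $\exp(\kappa\sqrt{\log L})$ states do not help, where $L$ is the total length of the sample and $\kappa>0$ is a constant (Theorem~\ref{thm:main}(b)).
An exponent of larger order would improve the best known lower bound for the separating words problem.

Second, we derive inapproximability over the binary alphabet and for the other two settings of~\cite{Lutz}.
In Single-Bound DFA Learning, it is \NP-hard to do better than the DFA that accepts everything.
Distance-Based DFA Learning, which Lutz et al.\ conjectured to be hard, is \NP-hard to approximate within any factor.

Third, we show that two states behave differently.
Under the promise that two states suffice, a DFA with $2^{O(1/\eta^2)}$ states that misses the bounds by at most $\eta|\sample|$ can be found in polynomial time (Theorem~\ref{thm:two}).
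Neither the extra states nor the margin can be dropped (Theorem~\ref{thm:both}).

\subsubsection*{Related Work}
For labeled samples, finding a smallest consistent DFA is \NP-hard~\cite{Gold78}.
Pitt and Warmuth~\cite{PW93} ruled out approximations that are polynomial in the optimum.
Chalermsook, Laekhanukit, and Nanongkai~\cite{CLN14} ruled out the ratio $N^{1-\varepsilon}$ for samples of $N$ words, unless $\NP=\mathsf{RP}$.
Recent work treats prefix-closed samples~\cite{DYS26} and samples of positive words~\cite{BN25}.
The reduction of Lutz et al.\ transfers the results of~\cite{PW93,CLN14} to unlabeled samples.
On large samples with exact bounds, this gives ratios larger than ours.
It gives nothing for samples of bounded cardinality, and it breaks down when the bounds are loosened by a constant fraction of the sample.

The closest earlier results come from semigroup theory.
Almeida, Volkov, and Goldberg~\cite{AVG09} and Kl\'ima~\cite{Klima12} proved that checking identities in the monoid of all maps on $n$ points is co\NP-complete for each $n\ge3$.
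Equivalently, it is \NP-complete to decide whether a DFA with $n$ states separates two given words~\cite{BKSS17}; see also~\cite{Montoya26}.
These theorems use the same number of states in the positive and the negative case.
To our knowledge, no version with a gap has been published.

Xu and Regan~\cite{XR26} recently constructed words of length $L$ whose separation takes $\exp(\Omega(\sqrt{\log L}))$ states.
We turn this extremal bound into a computational one, using two of their results as black boxes.
Their paper is a preprint, and among our results only Theorem~\ref{thm:main}(b) and Corollary~\ref{cor:binary} depend on it.

Several of our tools are borrowed.
Words that force arbitrary maps to behave like permutations go back to Sauer and Stone~\cite{SS91} and are used in~\cite{AVG09,XR26}.
Traversal by random words is due to Aleliunas et al.~\cite{AKLLR79}.
Encoding constraints as equations over a non-abelian group follows Goldmann and Russell~\cite{GR02}.
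The new step is Lemma~\ref{lem:imitate}, together with its application to pairs of states in Section~\ref{sec:twobound}.

\section{Preliminaries}

A \emph{sample} $\sample$ is a finite multi-set of words over an alphabet $\Sigma$, which is part of the input unless stated otherwise.
We write $|\sample|$ for the number of its words and $\|\sample\|=\sum_{w\in\sample}(|w|+1)$ for its total length.
Words are always counted with multiplicity.
The empty word is $\epsilon$, and logarithms are natural.

A \emph{DFA} $\dfa=(Q,\Sigma,q_I,\delta,F)$ has a total transition function, and its \emph{size} is $|Q|$.
Since unreachable states can be added, ``$n$ states'' and ``at most $n$ states'' are interchangeable.
An \emph{action} of an alphabet on a nonempty finite set $Q$ assigns a map $Q\to Q$ to each letter.
It is a \emph{permutation action} if all these maps are bijective.
We write $qw$ for the point reached from $q$ by reading the word $w$, and extend this notation to sets of points and sets of words.
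A word \emph{permutes} $I\subseteq Q$ if it maps $I$ bijectively onto $I$.
It is a \emph{reset to $q$} if it maps all of $Q$ to $q$.
An action on $Q$ induces a coordinatewise action on each power $Q^k$.

We write $\QS$ for the class of problems that have circuits of size $m^{O(\log m)}$ on inputs of length $m$.

\section{Problem Formulation}

We begin with the problem of Lutz et al.~\cite{Lutz}.

\begin{problem}[Two-Bound DFA Learning]\label{prob:two}
The input is a sample $\sample$ and integers $0\le\ell\le u\le|\sample|$.
A \emph{solution} is a DFA for which the number of accepted words of $\sample$ lies in $[\ell,u]$.
The goal is a solution of the least possible size, denoted by $\mathit{opt}$.
\end{problem}

For $\eta\ge0$, we call a DFA an \emph{$\eta$-solution} if the number of accepted words lies in $[\ell-\eta|\sample|,\,u+\eta|\sample|]$.
One of the two DFAs with a single state is always a $\frac12$-solution.

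\begin{example}\label{ex:pair}
Let $\sample$ consist of two distinct words, and let $\ell=u=1$.
For every $\eta<\frac12$, the $\eta$-solutions are the DFAs that accept exactly one of the two words.
\end{example}

The following promise problem does not mention the bounds.
In its first case all bounds can be met, and in its second case only trivial ones.

\begin{problem}[All-or-Nothing Problem]\label{prob:gap}
For parameters $N\ge2$ and $K\ge3$, the input is a sample $\sample$ of $N$ distinct words.
Distinguish the following cases.
\begin{description}
\item[Yes:] For every $k\in\{0,\dots,N\}$, some DFA with three states accepts exactly $k$ words of $\sample$.
\item[No:] Every DFA with at most $K$ states accepts all words of $\sample$ or none of them.
\end{description}
\end{problem}

\begin{theorem}\label{thm:main}
There is a constant $\kappa>0$ such that the following holds for every fixed $N\ge2$.
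\begin{enumerate}
\item[(a)] Problem~\ref{prob:gap} is \NP-hard for every fixed $K\ge3$.
\item[(b)] Unless $\NP\subseteq\QS$, no polynomial-time algorithm solves Problem~\ref{prob:gap} with
$K=\max\{3,\exp(\kappa\sqrt{\log\|\sample\|})\}$.
\end{enumerate}
\end{theorem}

In particular, by Example~\ref{ex:pair}, it is hard to find an $\eta$-solution with $K$ states for any $\eta<\frac12$, even if $\mathit{opt}\le3$.
The alphabet has to grow in this theorem, since a fixed alphabet admits only finitely many DFAs with three states.
Corollary~\ref{cor:binary} covers the binary alphabet.

We reduce from the following \NP-complete problem~\cite[Problem LO4]{GJ79}.

\begin{problem}[Positive One-in-Three Satisfiability]\label{prob:sat}
An instance $\Phi$ consists of a nonempty set $X$ of variables and a list of clauses, each a set of three variables.
Decide whether $\Phi$ is \emph{satisfiable}, that is, whether some assignment makes exactly one variable of each clause true.
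\end{problem}

The core of the proof is the next lemma, which we establish in Section~\ref{sec:hard}.

\begin{lemma}\label{lem:core}
For every instance $\Phi$ of length $m$ and every integer $K\ge3$, there are distinct words $y_0,y_1$ over an alphabet of at most $m+2$ letters with the following properties.
\begin{enumerate}
\item[(i)] If $\Phi$ is satisfiable, then in some action on $\{0,1,2\}$ the word $y_0$ is a reset to $0$ and the word $y_1$ is a reset to $1$.
\item[(ii)] If $\Phi$ is unsatisfiable, then $y_0$ and $y_1$ induce the same map in every action on at most $K$ points.
\end{enumerate}
For fixed $K$, such words can be computed in polynomial time.
For $K\ge m$, such words can be computed in time $\exp(O(\log^2K))$ from $\Phi$ and an advice string of length $\exp(O(\log^2K))$ that depends only on $K$.
\end{lemma}

\section{Hardness via Semigroup Identities}\label{sec:hard}

The reduction builds a list of words and singles out a letter $a$.
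A satisfying assignment yields an action on three points in which all listed words act trivially, while $a$ moves two points to a position where a further letter $t$ merges them.
If there is no satisfying assignment, then in every small permutation action and on every pair of points, some listed word imitates $a$.
We arrange that the listed words cause no merges, and so $a$ causes none either.
An identity of the symmetric group then converts this difference into the words $y_0$ and $y_1$.

\subsection{Universal Words}

We need three kinds of objects, none of which depends on $\Phi$.
Let $\Delta$ be an alphabet of $d\ge1$ letters.
\begin{itemize}
\item An \emph{$M$-traversal set} over $\Delta$ is a finite set $T\subseteq\Delta^*$ with $\epsilon\in T$ such that $pT=p\Delta^*$ for every point $p$ of every permutation action on at most $M$ points.
\item A \emph{$K$-return} over $\Delta$, called a common return in~\cite{XR26}, is a nonempty word $W$ such that in every action on a set $Q$ of at most $K$ points, each word $gW$ with $g\in\Delta\cup\{\epsilon\}$ permutes $QW$.
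\item A \emph{$K$-identity} is a pair of words $U_0,U_1\in\{0,1\}^*$, where $U_i$ ends with the letter $i$, that induce the same map in every permutation action on at most $K$ points.
\end{itemize}
Every positive power of a $K$-return $W$ is again a $K$-return, because $W$ permutes $QW$.
In all three definitions it suffices to consider exactly $M$ or $K$ points, as one can add points that are fixed by all letters.

For fixed parameters, the following well-known constructions are enough.

\begin{lemma}\label{lem:simple}
The words of length less than $M$ form an $M$-traversal set.
The pair $0^{K!},1^{K!}$ is a $K$-identity.
A $K$-return of length less than $(d+2)^K$ can be computed in time $(d+2)^{O(K)}$.
\end{lemma}

\begin{proof}[of Lemma~\ref{lem:simple}]
The first two claims are immediate.
For the third, let $\Delta=\{g_1,\dots,g_d\}$, $W_0=\epsilon$, and
\[
W_{i+1}=W_i\,(W_i)(g_1W_i)\cdots(g_dW_i).
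\]
Then $|W_i|+1\le(d+2)^i$.
Consider an action on $Q$ with $|Q|\le K$.
The sets $QW_0\supseteq\dots\supseteq QW_K$ are nonempty, so $QW_i=QW_{i+1}$ for some $i<K$.
Call this set $I$.
Each bracketed word maps $I$ into $I$, and their product maps $I$ onto $I$.
Hence each of them permutes $I$.
By induction, every $W_j$ with $j\ge i$ is $W_i$ followed by a product of these bracketed words.
Thus $QW_K=I$, and $gW_K$ permutes $I$ for all $g\in\Delta\cup\{\epsilon\}$. \qed
\end{proof}

For growing parameters we need shorter words.
Small traversal sets come from the random walk argument of~\cite{AKLLR79}, which we spell out for permutation actions.

\begin{lemma}\label{lem:traversal}
There is an $M$-traversal set over $\Delta$ whose total length is polynomial in $d$ and $M$.
\end{lemma}

\begin{proof}[of Lemma~\ref{lem:traversal}]
Fix a permutation action on $\{1,\dots,M\}$, a point $p$, and a point $q$ of the orbit $O=p\Delta^*$.
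For $f\colon O\to\mathbb R$ and $g\in\Delta\cup\{\epsilon\}$, put $f_g(o)=f(og)$, and let $Pf$ be the average of these $d+1$ functions.
Each $f_g$ has the same sum and the same Euclidean norm as $f$.

Suppose that $f$ has sum $0$ and norm $1$.
Then two of its values differ by at least $M^{-1/2}$.
The corresponding points are joined by a path of fewer than $M$ steps, so $\|f_g-f\|^2\ge M^{-3}$ for some letter $g$.
Summing over unordered pairs in $\Delta\cup\{\epsilon\}$, we obtain
\[
\|Pf\|^2=1-\frac1{(d+1)^2}\sum_{\{g,h\}}\|f_g-f_h\|^2\le1-\frac1{(d+1)^2M^3}.
\]
Let $w$ be a product of $4(d+1)^2M^4$ independent uniform elements of $\Delta\cup\{\epsilon\}$.
We iterate the estimate, starting from the indicator function of $q$ minus $1/|O|$.
This gives $\Pr[pw=q]\ge1/|O|-\exp(-2M)\ge1/(2M)$.

Now draw $2M^2(dM+2)$ such words independently.
The probability that none of them takes $p$ to $q$ is at most $\exp(-M(dM+2))$.
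There are at most $M^{dM+2}$ choices of the action, $p$, and $q$, so some outcome works for all of them.
Adding $\epsilon$ completes the set. \qed
\end{proof}

For the other two objects, we quote Xu and Regan.

\begin{lemma}[{\cite[Section 2.5 and Theorem 2.1]{XR26}}]\label{lem:XR}
Let $K\ge2$.
\begin{enumerate}
\item[(i)] For every fixed $\alpha>0$, each alphabet of at most $K^\alpha$ letters has a $K$-return of length $\exp(O_\alpha(\log^2K))$.
\item[(ii)] There are two distinct binary words of the same length $\exp(O(\log^2K))$ that induce the same map in every permutation action on $K$ points.
\end{enumerate}
\end{lemma}

Permutations can be cancelled.
Deleting the longest common suffix of the two words in~(ii) therefore leaves a $K$-identity.

\subsection{Permutation Actions}\label{sec:perm}

Fix $\Phi$ and $K$.
Let $M=K^2$ and $\Gamma=X\cup\{a\}$, where $a$ is a new letter.
For $w\in X^*$, let $R(w)$ be the set of \emph{relators}
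\begin{gather}
\epsilon,\qquad a^3,\qquad ww,\qquad a\,(waw)\,a^2\,(wa^2w),\label{eq:structure}\\
(v_1av_1)(v_2av_2)(v_3av_3)\,a^2\qquad\text{for each clause }\{v_1,v_2,v_3\}.\label{eq:clause}
\end{gather}
Choose $M^6$-traversal sets $T_X$ over $X$ and $T_\Gamma$ over $\Gamma$, and put
\[
B=\{z^5rz\mid z\in T_\Gamma,\ w\in T_X,\ r\in R(w)\}.
\]
Finally, regard $B$ as an alphabet, choose an $M$-traversal set over it, and spell out its members as words over $\Gamma$.
This gives a set $C\subseteq\Gamma^*$ with $\epsilon\in C$.

\begin{lemma}\label{lem:imitate}
The set $C$ has the following properties.
\begin{enumerate}
\item[(i)] If $\Phi$ is satisfiable, there is a permutation action of $\Gamma$ on $\mathbb Z_3$ in which $a$ acts as $q\mapsto q+1$ and every $c\in C$ acts as the identity.
\item[(ii)] If $\Phi$ is unsatisfiable, then for every permutation action of $\Gamma$ on a set $\Omega$ with $|\Omega|\le M$ and every $p\in\Omega$, there is a word $c\in C$ with $pc=pa$.
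\end{enumerate}
\end{lemma}

\begin{proof}[of Lemma~\ref{lem:imitate}]
Represent true by the sign $-1$ and false by the sign $+1$.
Three signs sum to $1$ modulo $3$ if and only if exactly one of them is $-1$.

(i) Let $(s_v)_{v\in X}$ be the signs of a satisfying assignment, and let $v$ act as $q\mapsto s_vq$.
Every $w\in X^*$ acts as multiplication by a sign $s$, so $ww$ is the identity and $wa^jw$ adds $js$.
Hence the last word in~\eqref{eq:structure} adds $1+s+2+2s=0$, and the word~\eqref{eq:clause} adds $s_{v_1}+s_{v_2}+s_{v_3}+2=0$.
All relators thus act as the identity.
So does $z^5rz$, because the sixth power of a permutation of three points is trivial.
The claim follows since $C$ consists of products of such words.

(ii) We proceed in three steps.
Let $G$ be the permutation group generated by the letters, and identify words with the permutations they induce.
As $G$ is finite, each of its elements is induced by a word.
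Let $H$ be the normal closure in $G$ of the union of the sets $R(w)$ over \emph{all} $w\in X^*$.

\emph{Step 1: $a\in H$.}
We compute in $G/H$.
By the relators $ww$, every element of the subgroup generated by $X$ is its own inverse, so this subgroup is abelian.
By the other relators in~\eqref{eq:structure}, we have $a^3=1$, and $a$ commutes with each conjugate $waw$, $w\in X^*$.
Conjugating this relation shows that all these conjugates commute with each other.
They therefore generate a vector space $V$ over $\mathbb F_3$.

Conjugation by $v\in X$ is a linear map $\sigma_v$ of $V$.
These maps commute and satisfy $\sigma_v^2=\mathrm{id}$.
For a clause $\{v_1,v_2,v_3\}$, the relator~\eqref{eq:clause} says that the map $\sigma_{v_1}+\sigma_{v_2}+\sigma_{v_3}-\mathrm{id}$ annihilates $a$.
This map commutes with every $\sigma_v$, so it annihilates every $waw$ and hence all of $V$.
Commuting involutions over $\mathbb F_3$ are simultaneously diagonalizable.
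If $V\ne0$, they have a common eigenvector, and its eigenvalues $s_v\in\{1,-1\}$ satisfy $s_{v_1}+s_{v_2}+s_{v_3}=1$ for every clause.
This would be a satisfying assignment.
Thus $V=0$, which means that $a\in H$.

\emph{Step 2: in $G$, the element $a$ is a product of words $z^5rz$ with $z\in\Gamma^*$, $w\in X^*$, and $r\in R(w)$.}
The products of such words form a subgroup, because $G$ is finite.
Taking $r=\epsilon$ shows that this subgroup contains every $z^6$.
It therefore contains every $z^{-6}z^5rz=z^{-1}rz$, and these elements generate $H$.

\emph{Step 3: $pa\in pC$.}
Consider a word $z^5rz$ as in Step~2 and its run from some point $p'$.
This run reads the block $z$ six times and the block $w$ at most four times.
Apply the traversal property to the action on $\Omega^6$.
It yields a word $z'\in T_\Gamma$ that agrees with $z$ on the six points where a block $z$ begins.
Likewise, it yields a word $w'\in T_X$ that agrees with $w$ on the points where a block $w$ begins.
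Replacing $z$ by $z'$ and $w$ by $w'$ gives a word of $B$ whose run from $p'$ has the same endpoint.
We do this for each factor of the product in Step~2, following the run from $p$.
This shows $pa\in pB^*$, and $pB^*=pC$ by the choice of $C$. \qed
\end{proof}

\subsection{Two-Bound DFA Learning}\label{sec:twobound}

We now pass to arbitrary actions of the alphabet $\Sigma=\Gamma\cup\{t\}$, where $t$ is a new letter.
Let $e$ be the sixth power of a $K$-return over $\Gamma$.
For $w=g_1\cdots g_k\in\Gamma^*$, put
\[
\widehat w=e\,(g_1e)\cdots(g_ke),
\]
so that $\widehat\epsilon=e$ and $\widehat a=eae$.
Next, regard $C$ as an alphabet and take the square of a $K$-return over it.
Replace each letter $c$ of this word by $\widehat c\,t$, and call the result $x\in\Sigma^*$.
Define
\[
b_0=\widehat a\,t\,x\qquad\text{and}\qquad b_1=b_0\,e\,t\,x.
\]
Finally, choose a $K$-identity $U_0,U_1$ and let
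\[
y_0=x\,U_0(b_0,b_1)\qquad\text{and}\qquad y_1=x\,U_1(b_0,b_1),
\]
where $U_i(b_0,b_1)$ arises from $U_i$ by substituting $b_0$ for $0$ and $b_1$ for $1$.

\begin{proof}[of Lemma~\ref{lem:core}]
The word $x$ ends with $t$.
Hence $y_0$ ends with $a\,etx$ and $y_1$ ends with $t\,etx$, and the two words are distinct.

\emph{Property (i).}
Take the action of Lemma~\ref{lem:imitate}(i), and let $t$ map $0\mapsto1$, $1\mapsto0$, and $2\mapsto0$.
Being a sixth power of a permutation, $e$ acts as the identity.
So $\widehat w$ acts like $w$, and $\widehat c\,t$ acts like $t$ for every $c\in C$.
Thus $x$ acts like a positive even power of $t$: it maps $\mathbb Z_3$ into $\{0,1\}$ and fixes $0$ and $1$.
The word $at$ maps both $0$ and $1$ to $0$.
Consequently, $b_0$ maps $\{0,1\}$ to $0$, and $b_1$ maps $\{0,1\}$ to $1$.
Since $U_i$ ends with $i$, the word $y_i$ is a reset to $i$.

\emph{Property (ii).}
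Consider any action of $\Sigma$ on a set $Q$ with $|Q|\le K$, and let $I=Qe$ and $J=Qx$.
For each $g\in\Gamma$, the word $ge$ permutes $I$.
Letting $g$ act as $ge$ in both coordinates thus defines a permutation action of $\Gamma$ on $I\times I$, a set of at most $M$ points.
We apply Lemma~\ref{lem:imitate}(ii) to its points $(pe,qe)$ and obtain:
\begin{equation}\label{eq:pair}
\text{for all }p,q\in Q\text{ there is }c\in C\text{ with }p\,\widehat c=p\,\widehat a\text{ and }q\,\widehat c=q\,\widehat a.
\end{equation}
Next, let each letter $c$ of the alphabet $C$ act on $Q$ as $\widehat c\,t$.
The return property for this action says that $\widehat c\,t\,x$ permutes $J$ for every $c\in C$.
Given distinct $p,q\in J$, choose $c$ as in~\eqref{eq:pair}.
Then
\[
p\,b_0=p\,\widehat c\,t\,x\ne q\,\widehat c\,t\,x=q\,b_0.
\]
So $b_0$ is injective on $J$.
It also maps $J$ into $J$ because it ends with $x$, and hence it permutes $J$.
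Since $\epsilon\in C$, the word $etx$ permutes $J$, and therefore so does $b_1$.
By the choice of $U_0$ and $U_1$, the words $U_0(b_0,b_1)$ and $U_1(b_0,b_1)$ agree on $J=Qx$.
Thus $y_0$ and $y_1$ agree on $Q$.

\emph{Running time.}
For fixed $K$, we use Lemma~\ref{lem:simple} for the three traversal sets, the two returns, and the identity.
Each of these finitely many stages takes time polynomial in the size of the preceding ones.

For $K\ge m$, we use Lemmas~\ref{lem:traversal} and~\ref{lem:XR} instead.
Then $T_X$, $T_\Gamma$, $B$, and $C$ have total length at most $K^\alpha$ for an absolute constant $\alpha\ge2$.
The two returns and the identity have length $\exp(O(\log^2K))$.
The length of $y_i$ is at most $K^{O(1)}$ times the product of these three lengths, which is again $\exp(O(\log^2K))$.
The advice lists the identity and, for every alphabet size up to $K^\alpha$, an $M$-traversal set, an $M^6$-traversal set, and a $K$-return.
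Given the advice, the construction only performs substitutions. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Take $N-1$ disjoint copies of $\Sigma$, and let $y_i^{(k)}$ be the word $y_i$ written in the $k$-th copy.
The sample $\sample$ consists of the words
\[
w_j=y_0^{(1)}\cdots y_0^{(j-1)}\,y_1^{(j)}\cdots y_1^{(N-1)}\qquad(1\le j\le N).
\]
They are distinct because $y_0\ne y_1$.

Suppose that $\Phi$ is satisfiable, and let $1\le k<N$.
Let the $k$-th copy act as in Lemma~\ref{lem:core}(i), let all other letters act as the identity, and make $1$ the only final state.
From any initial state, this DFA accepts $w_j$ if and only if $j\le k$.
The counts $0$ and $N$ are trivial, so $\sample$ is a Yes-instance.
If $\Phi$ is unsatisfiable, Lemma~\ref{lem:core}(ii) applies to each copy.
All $w_j$ then reach the same state in every DFA with at most $K$ states, so $\sample$ is a No-instance.
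This proves~(a).

For~(b), use $K=\max\{m,N,3\}$.
Then $\|\sample\|\le\exp(D\log^2K)$ for an absolute constant $D$.
With $\kappa=D^{-1/2}$, we get $\exp(\kappa\sqrt{\log\|\sample\|})\le K$.
A polynomial-time algorithm as in~(b) would thus decide Problem~\ref{prob:sat} with time and advice $m^{O(\log m)}$.
This implies $\NP\subseteq\QS$. \qed
\end{proof}

Property~(ii) of Lemma~\ref{lem:core} is preserved when letters are replaced by words.
This gives the following bound for two letters.

\begin{corollary}\label{cor:binary}
There is a constant $\kappa'>0$ such that the following holds for every fixed integer $d\ge1$.
Unless $\NP\subseteq\QS$, no polynomial-time algorithm for Problem~\ref{prob:two} always returns a solution of size at most
\[
\mathit{opt}^{\,d}\cdot\exp\bigl(\kappa'\sqrt{\log\|\sample\|}\bigr),
\]
even if $\sample$ consists of two distinct binary words and $\ell=u=1$.
\end{corollary}

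\begin{proof}[of Corollary~\ref{cor:binary}]
Apply Lemma~\ref{lem:core} with $K=(6m+12)^{2d}$.
Encode the letters by distinct binary blocks of length $\lceil\log_2|\Sigma|\rceil$, and let $\sample$ consist of the encodings of $y_0$ and $y_1$.
Then $\|\sample\|\le\exp(D'\log^2K)$ for an absolute constant $D'$.
Put $\kappa'=1/(2\sqrt{D'})$.

If $\Phi$ is satisfiable, a binary DFA can store one of the three states together with the part of the current block read so far.
Hence $\mathit{opt}\le6|\Sigma|\le6m+12$, and the algorithm returns at most $\sqrt K\cdot\sqrt K=K$ states.
If $\Phi$ is unsatisfiable, then $\mathit{opt}>K$, because every binary DFA induces an action of $\Sigma$ on its states.
So the size of the output decides $\Phi$, with time and advice $m^{O(\log m)}$. \qed
\end{proof}

\begin{remark}
Problem~\ref{prob:gap} can only be hard if it has arbitrarily long No-instances.
After binary encoding, each of them provides two distinct words of length $O(\|\sample\|\log\|\sample\|)$ that no DFA with $K$ states separates.
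Proving Theorem~\ref{thm:main}(b) for $K=\exp(\omega(\sqrt{\log\|\sample\|}))$ would therefore improve the lower bound of~\cite{XR26} for infinitely many lengths.
\end{remark}

\subsection{Single-Bound DFA Learning}

In the second setting of~\cite{Lutz}, the input is $\sample$, $\ell$, and $n$.
Among the DFAs of size $n$ that accept at least $\ell$ words, one seeks a DFA that accepts as few as possible.
For $\ell\ge1$, accepting everything achieves the ratio $|\sample|$.
This ratio is optimal.

\begin{corollary}\label{cor:single}
Fix $N\ge2$ and $K\ge3$.
Given $N$ distinct words such that some DFA with three states accepts exactly one of them, it is \NP-hard to find a DFA with $K$ states that accepts at least one and fewer than $N$ of them.
\end{corollary}

\begin{proof}[of Corollary~\ref{cor:single}]
The Yes-instances of Problem~\ref{prob:gap} satisfy the promise, and the No-instances admit no such DFA. \qed
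\end{proof}

\subsection{Distance-Based DFA Learning}

In the third setting of~\cite{Lutz}, one seeks a DFA of size $n$ that minimizes
\begin{equation}\label{eq:distance}
\sum_{w,w'\text{ accepted}}\mathit{dist}(w,w')\;-\sum_{w\text{ accepted},\ w'\text{ rejected}}\mathit{dist}(w,w').
\end{equation}
Here $w$ and $w'$ range over $\sample$, and $\mathit{dist}$ is the Levenshtein distance.

\begin{corollary}\label{cor:distance}
For every fixed $K\ge3$, it is \NP-hard to distinguish samples on which some DFA with three states makes~\eqref{eq:distance} negative from samples on which no DFA with $K$ states does.
In particular, for every fixed $n\ge3$, it is \NP-hard to approximate the optimum within any factor.
\end{corollary}

\begin{proof}[of Corollary~\ref{cor:distance}]
On a sample of two distinct words, \eqref{eq:distance} is negative if and only if exactly one word is accepted, and it is zero if none is.
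Apply Theorem~\ref{thm:main}(a) with $N=2$. \qed
\end{proof}

The same observation, combined with~\cite{AVG09,Klima12}, already gives the last sentence of the corollary.
Theorem~\ref{thm:main} adds that extra states do not help.

\section{Learning with Two States}

It remains to consider instances with $\mathit{opt}\le2$.
This case is relevant in practice, since all Two-Bound solutions found in the performance experiments of~\cite{Lutz} have two states.

The \emph{balance} of a DFA on a nonempty sample is the smaller of the accepted and the rejected fraction of the words.
By Theorem~\ref{thm:main}, the best balance achievable with three states is \NP-hard to approximate within any factor.
With two states, a constant factor is possible.

\begin{lemma}\label{lem:split}
There is a polynomial-time procedure $\textsc{Split}(\mathcal T,\theta)$ that takes a nonempty sample $\mathcal T$ and a rational $\theta\in(0,\frac12]$ and either fails or returns a two-state DFA of balance at least $\theta/5$ on $\mathcal T$.
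It fails only if every two-state DFA has balance less than $\theta$ on $\mathcal T$.
\end{lemma}

\begin{proof}[of Lemma~\ref{lem:split}]
Put $\gamma=\theta/5$.
The procedure builds the candidates described below and returns one of balance at least $\gamma$, if there is one.
We show that it succeeds whenever some two-state DFA $\dfa^*$ has balance at least $\theta$.
On two states, each letter is the identity, the swap, or a reset.

We first prepend to all words one fixed list of all letters, followed by a new letter $\#$.
The DFA $\dfa^*$ keeps its verdicts if $\#$ is a reset to its initial state.
Conversely, a DFA for the new words gives a DFA for the old words, with the same verdicts, by moving the initial state.
We may therefore assume that every word contains every letter and that $\dfa^*$ has a reset letter.

For a letter $r$ and a set $Y$ of other letters, let $\mu(r,Y)$ be the fraction of words in which a letter of $Y$ occurs after the last $r$.
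These words are recognized by a two-state DFA: $r$ resets to the rejecting state, the letters of $Y$ reset to the accepting state, and all others act as the identity.

\emph{Pairs of letters.}
If some $\mu(r,\{g\})$ lies in $[\gamma,1-\gamma]$, we are done.
Otherwise, write $g\prec r$ if $\mu(r,\{g\})<\gamma$.
As $\mu(r,\{g\})+\mu(g,\{r\})=1$, exactly one of $g\prec r$ and $r\prec g$ holds for distinct letters.
If $g\prec h\prec r$, then
\[
\mu(r,\{g\})\le\mu(h,\{g\})+\mu(r,\{h\})<2\gamma\le1-\gamma,
\]
and so $g\prec r$.
Thus $\prec$ is a linear order.

\emph{Sets of letters.}
Let $Y_r=\{g\mid g\prec r\}$, and suppose that $\mu(r,Y_r)\ge\gamma$ for some $r$.
Starting from $Y=\emptyset$, add the letters of $Y_r$ one at a time.
Each step raises $\mu(r,Y)$ by less than $\gamma$, so at some point it lies in $[\gamma,2\gamma)$, and we are done.

\emph{Parities.}
In the remaining case, $\mu(r,Y_r)<\gamma$ for all $r$.
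Let $r$ be the $\prec$-largest reset letter of $\dfa^*$; the procedure tries all letters.
Let $\pi(w)$ be the vector over $\mathbb F_2$ that records, for each letter, the parity of the number of its occurrences after the last $r$ in $w$.
In all but a $\gamma$-fraction of the words, no reset letter of $\dfa^*$ follows the last $r$.
On these words, the verdict of $\dfa^*$ is determined by $\pi(w)$.
Hence no value of $\pi$ is taken by more than a fraction $1-\theta+\gamma=1-4\gamma$ of the words.

For independent uniform $w,w'\in\mathcal T$, it follows that $\Pr[\pi(w)\ne\pi(w')]\ge4\gamma$.
For a uniform vector $\lambda$, we get
\[
\Pr[\lambda\cdot\pi(w)\ne\lambda\cdot\pi(w')]\ge2\gamma.
\]
The method of conditional expectations finds a fixed $\lambda$ with the same bound.
It runs in polynomial time: once some coordinates of $\lambda$ are fixed, a pair $w,w'$ contributes $\frac12$ if its vectors differ in a free coordinate, and a known value $0$ or $1$ otherwise.

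Let $r$ be a reset to the rejecting state.
Let every other letter $g$ be the swap if $\lambda_g=1$, and the identity if $\lambda_g=0$.
This DFA accepts $w$ if and only if $\lambda\cdot\pi(w)=1$.
Its accepted fraction $\rho$ satisfies $2\rho(1-\rho)\ge2\gamma$, so its balance is at least $\gamma$. \qed
\end{proof}

Algorithm~\ref{alg:two} uses this procedure to refine a partition of the sample.
It stops when every two-state DFA is almost constant on each large part.

\begin{algorithm}[tbp]
\caption{Learning with loosened bounds}\label{alg:two}
\begin{algorithmic}[1]
\State \textbf{Input:} Nonempty sample $\sample$, bounds $\ell,u$, margin $\eta\in(0,1]$
\State $\theta\gets\eta/2$; start with the partition whose only part is $\sample$
\While{$\textsc{Split}(\mathcal T,\theta)$ succeeds on a part $\mathcal T$ with $|\mathcal T|>\theta|\sample|$}
\State Store the returned DFA and divide $\mathcal T$ into its accepted and its rejected words
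\EndWhile
\State Search for a union of parts whose cardinality lies in $[\ell-\eta|\sample|,\,u+\eta|\sample|]$
\State \Return the product of the stored DFAs, with the states reached by this union as final states
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:two}
For every fixed rational $\eta\in(0,1]$, Algorithm~\ref{alg:two} runs in polynomial time.
If $\mathit{opt}\le2$, it returns an $\eta$-solution with at most $2^{20/\eta^2}$ states.
\end{theorem}

\begin{proof}[of Theorem~\ref{thm:two}]
Every part that is created has more than $\theta^2|\sample|/5$ words.
Hence there are fewer than $5/\theta^2=20/\eta^2$ parts and stored DFAs.
This bounds the size of the product and the number of unions to be searched.
Words from different parts reach different states of the product.
So the output accepts exactly the chosen union among the words of $\sample$.

It remains to show that a suitable union exists.
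Let $\dfa^*$ be a solution with two states, and call a final part \emph{large} if it has more than $\theta|\sample|$ words.
By Lemma~\ref{lem:split}, $\dfa^*$ has balance less than $\theta$ on each large part.
Select the large parts on which $\dfa^*$ accepts the majority.
Their total cardinality is within $\theta|\sample|$ of the number of words that $\dfa^*$ accepts in large parts.
Let $k$ be the number of words it accepts in the other parts.
Selecting those parts one at a time, we reach a total within $\theta|\sample|$ of $k$.
The overall error is at most $2\theta|\sample|=\eta|\sample|$. \qed
\end{proof}

The algorithm relaxes both the size and the bounds.
Relaxing only one of them does not suffice.

\begin{theorem}\label{thm:both}
It is \NP-hard to distinguish instances with $\mathit{opt}\le2$ from
\begin{enumerate}
\item[(a)] instances that have no solution with $K$ states, for every fixed $K\ge2$;
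\item[(b)] instances that have no $\eta$-solution with two states, for some fixed $\eta>0$.
\end{enumerate}
\end{theorem}

For $K=2$, the labeled analogue of~(a) is attributed to Angluin in~\cite{PW93}.

\begin{proof}[of Theorem~\ref{thm:both}]
(a) For every fixed $k\ge2$, it is \NP-hard to distinguish $2$-colorable $3$-uniform hypergraphs from those in which every $k$-coloring has a monochromatic edge~\cite{DRS05}.
We take $k=K^K$.
The alphabet consists of the vertices and a letter $t_E$ for each edge $E$.
For each edge $E=\{f,g,h\}$, listed in some fixed order, form the \emph{positive} word $fg\,t_E\,gh$ and the \emph{negative} word $gg\,t_E\,gg$.
We use the weighting of Lutz et al.~\cite{Lutz}.
If there are $s$ edges, positive words get multiplicity $s+1$, negative words get multiplicity $1$, and $\ell=u=s(s+1)$.
Counting modulo $s+1$ shows that the solutions are the DFAs that accept all positive and no negative words.

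Given a proper $2$-coloring, use the initial state $0$ and the final state $1$.
Vertices of one color act as the swap, and the others as the identity.
The letter $t_E$ is a reset to $0$ if $g$ and $h$ have different colors, and the identity otherwise.
In the latter case, $f$ and $g$ have different colors.
In both cases the positive word ends in $1$ and the negative word in $0$.
Conversely, take a solution with $K$ states and color each vertex by the map it induces.
A monochromatic edge would send its two words to the same state, so this is a proper coloring with at most $K^K$ colors.

(b) There is a constant $\zeta\in(0,1)$ for which the following is \NP-hard~\cite{Hastad01}: given a graph with $s$ edges and an integer $k\le s$, distinguish whether its maximum cut is at least $k$ or at most $k-\zeta s$.
The alphabet consists of the vertices $v_1,\dots,v_h$.
Let $z=v_1v_1\cdots v_hv_h$.
The sample contains $fg\,z$ for each edge $\{f,g\}$ and $2s$ copies of $z$.
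We put $\ell=k$ and $u=s$.

Given a cut with at least $k$ edges, let the vertices on one side act as the swap and the others as the identity.
Accepting in the non-initial state gives a solution.
Now suppose that all cuts have at most $k-\zeta s$ edges, and consider any two-state DFA.
If some letter is a reset, then so is $z$, and the DFA accepts $0$ or $3s$ words.
Otherwise $z$ acts as the identity, and the words that end in the non-initial state correspond to the edges of a cut, of size $j$ say.
The DFA then accepts $0$, $j$, $3s-j$, or $3s$ words.
Each of these numbers is at most $\ell-\zeta s$ or at least $u+s$.
Hence there is no $\eta$-solution for $\eta=\zeta/4$. \qed
\end{proof}

\section{Conclusion}

We have strengthened the \NP-completeness of learning a DFA from unlabeled data to an all-or-nothing gap, which holds for three states and two words and carries over to all three settings of Lutz et al.
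Together with our algorithm, this gives a dichotomy.
If $\mathsf P\ne\NP$, then for fixed $n$ and fixed $0<\eta<\frac12$, the promise $\mathit{opt}\le n$ allows an $\eta$-solution of constant size to be found in polynomial time if and only if $n\le2$.

Three questions remain open.
First, an efficient construction of the universal words would make the assumption in Theorem~\ref{thm:main}(b) uniform.
Second, we do not know whether the number of states in Theorem~\ref{thm:two} can be made polynomial in $1/\eta$.
Third, our hard instances consist of long words, and it would be useful to know which guarantees are possible for the short words that occur in system logs.

\end{document}
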